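\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\allowdisplaybreaks[4]

\begin{document}

\title{On the Price of Anarchy of the Multi-player Restless Bandit Problem with Non i.i.d. Arms and Imperfect Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $M$ selfish users competing for non-identical, positively correlated two-state Markov channels that are sensed with errors. We compare their worst equilibrium with a central controller that directs all users and pools their observations. The worst-case ratio of the two throughputs, the price of anarchy, is governed by what the users learn about one another. If each user sees only its own acknowledgements, it lies between $2-1/M$ and $4$. If a user also learns with whom it shared a successful slot, it is $\Theta(\sqrt M)$. If all observations are public, it is $\Theta(M)$, and this order is attained by an equilibrium in which everybody plays myopically. The constants are absolute: they do not depend on the number of channels, their rates, their transition probabilities or the detection errors.
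\end{abstract}

\begin{IEEEkeywords}
Restless multi-armed bandit (RMAB), price of anarchy, myopic policy, opportunistic spectrum access, imperfect detection
\end{IEEEkeywords}

\section{Introduction}

We consider an opportunistic communication system in which several users compete for Markov channels, each user sensing one channel at a time. Sensing earns a reward and also tells the user where to look next. This knowledge takes time to acquire, and it is worth little if rivals come to share the channel. The basic question is how much throughput is lost when every user pursues its own reward.

With one decision maker this is a restless multi-armed bandit (RMAB) problem~\cite{Whittle}. For identical, positively correlated channels, the myopic policy is optimal under perfect sensing~\cite{Zhao,Ahmad}, and Liu \emph{et al.}~\cite{LZK} analyzed it under sensing errors. For non-identical channels and perfect sensing, Guha \emph{et al.}~\cite{GMS} gave a $(2+\varepsilon)$-approximation. Wang \emph{et al.}~\cite{Wang} studied the myopic policy with both non-identical channels and imperfect detection, and Liu \emph{et al.}~\cite{LWZ} studied indexability in that model. The paper~\cite{Wang} closes by asking what happens when several players are in conflict, and what becomes of the myopic policy then. We take up this question.

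Much is known about selfish users when the resources have no memory. Under equal sharing, the price of anarchy is at most $2$ by a theorem of Vetta~\cite{Vetta}. Other contention models are treated in~\cite{Law}, and asynchronous players in~\cite{ABP}. Boursier and Perchet showed that players learning i.i.d.\ arms can communicate through collisions~\cite{BP19} and punish deviations~\cite{BP20}. It is also known that public observations encourage free riding on exploration~\cite{BH,KRC}, and that myopic users who share information can be very inefficient~\cite{LD}. We are not aware of earlier bounds in terms of the number of users for hidden Markov channels. Table~\ref{tab} places the present work.

This paper determines the order of the price of anarchy for $M$ users under three kinds of feedback.
\begin{itemize}
\item With \emph{private} feedback, every equilibrium obtains at least a quarter of the centralized optimum, although the users exchange no observations (Theorem~\ref{th:priv}).
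\item With \emph{local} feedback, in which users who share a successful slot recognize each other, the price of anarchy is $\Theta(\sqrt M)$ (Theorem~\ref{th:loc}). This is the main result.
\item With \emph{public} feedback it is $\Theta(M)$, and myopic play can be an equilibrium that loses a factor $M/8$ (Theorem~\ref{th:pub}).
\end{itemize}
The main obstacle is that, under local feedback, the other users react to a deviation, so the argument of~\cite{Vetta} fails. We replace it by a hide-and-seek analysis that works for channels on arbitrarily many time scales.

\begin{table}[ht]
\centering
\caption{Related work on opportunistic channel access}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
 & Memoryless arms & Hidden Markov arms\\ \hline
One decision maker & myopic policy is optimal & \cite{Zhao,Ahmad,LZK,GMS,Wang,LWZ}\\ \hline
Selfish users & \cite{Vetta,Law,ABP,BP20} & this paper\\ \hline
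\end{tabular}
\end{table}

Section~\ref{sec:model} gives the model and Section~\ref{sec:feed} the three feedback structures. Section~\ref{sec:an} contains the analysis, and Section~\ref{sec:con} concludes. The two longest proofs are in the appendices.

\section{System Model and Problem Formulation}
\label{sec:model}

There are $M\ge2$ users and finitely many channels. The state $S_i(t)$ of channel $i$ is good ($1$) or bad ($0$). The states form independent stationary Markov chains with known transition probabilities. We write
\[
a_i=p^i_{01},\qquad b_i=p^i_{10},\qquad \delta_i=p^i_{11}-p^i_{01}=1-a_i-b_i,\qquad \pi_i=\frac{a_i}{a_i+b_i},
\]
and assume $a_i>0$ and $\delta_i\ge0$. A \emph{run} is a maximal interval of good slots of one channel.

Channel $i$ has false alarm probability $\epsilon_i<1$. Let $\gamma_i=1-\epsilon_i$, let the $D_i(t)$ be independent Bernoulli$(\gamma_i)$ variables, and put $Y_i(t)=S_i(t)D_i(t)$. We call $Y_i(t)=1$ an ACK and $Y_i(t)=0$ a NACK. As in~\cite{LZK,Wang}, a missed detection yields no ACK, so its probability plays no role.

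In each slot the users act simultaneously. Each one senses one channel or stays idle. If $n$ users sense channel $i$, they all observe the same $Y_i(t)$, and each earns $r_iY_i(t)/(\gamma_in)$. Thus $r_i\ge0$ is the mean reward of a good slot, and it is shared equally.

The benchmark is a controller that senses at most $M$ channels per slot and sees all outcomes. This is the problem of~\cite{Wang} with $k=M$ and linear rewards. Let $\OPT$ be the upper limit, as $T\to\infty$, of its best expected average reward over $T$ slots.

Let $\omega_i(t)$ be the probability that channel $i$ is good given the past observations of a user, or of all users together. Then $\omega_i(1)=\pi_i$ and
\begin{equation}
\omega_i(t+1)=\begin{cases}
p^i_{11} & \text{after an ACK},\\
\tau_i(\varphi_i(\omega_i(t))) & \text{after a NACK},\\
\tau_i(\omega_i(t)) & \text{if $i$ is not sensed},
\end{cases}
\label{eq:belief}
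\end{equation}
where $\tau_i(\omega)=a_i+\delta_i\omega$ and $\varphi_i(\omega)=\epsilon_i\omega/(1-\gamma_i\omega)$. For a function $h$, let $P_ih(\omega)$ be the expectation of $h$ at the next belief when channel $i$ is sensed at belief $\omega$.

\begin{definition}
The \emph{weight}, the \emph{gain} and the \emph{index} of channel $i$ are
\[
w_i=r_i\pi_i,\qquad g_i=1+\gamma_i/b_i,\qquad \nu_i=\min\{r_i,\,w_ig_i\}.
\]
If $b_i=0$, we set $g_i=\infty$ and $\nu_i=r_i$. For a set $B$ of channels, $w(B)=\sum_{i\in B}w_i$.
\end{definition}

We close this section with two properties of~\eqref{eq:belief}. The first is a one-channel form of an estimate in~\cite[Lemma~4]{Wang}. The channel index is omitted when it is clear.

\begin{lemma}
\label{le:belief}
\begin{enumerate}
\item If $h$ is nondecreasing and $C$-Lipschitz, then $P_ih$ and $h\circ\tau_i$ are nondecreasing and $\delta_iC$-Lipschitz.
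\item In every slot, $\omega_i(t)\ge\pi_i/g_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
After sensing, the posterior is $1$ with probability $\gamma\omega$ and $\varphi(\omega)$ otherwise. It has mean $\omega$ and is stochastically increasing in $\omega$. The posteriors for $\omega\le\omega'$ can therefore be coupled in order, with mean difference $\omega'-\omega$. Applying $\tau$ gives 1).

In all cases of~\eqref{eq:belief}, $\omega(t+1)\ge a+\delta\epsilon\,\omega(t)$. The fixed point of the right side is $a/(a+b+\delta\gamma)$, which lies between $\pi/g$ and $\pi$. This gives 2).
\end{proof}

\section{Feedback Structures}
\label{sec:feed}

A strategy maps a user's past actions and feedback to its next action, and may use private randomness. We compare three kinds of feedback.

\begin{definition}[Feedback]
\begin{enumerate}
\item Under \emph{private} feedback, a user sensing channel $i$ learns only $Y_i(t)$.
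\item Under \emph{local} feedback, it also learns, when $Y_i(t)=1$, which other users sensed channel $i$.
\item Under \emph{public} feedback, all users learn all actions and the outcomes of all sensed channels.
\end{enumerate}
\end{definition}

Private feedback is the ACK/NACK feedback of~\cite{Wang}. Local feedback arises when users that share a channel can read each other's packet headers. Public feedback models a common database of sensing results.

Let $U_j^T(\sigma)$ be the expected average reward of user $j$ over $T$ slots under the strategy profile $\sigma$.

\begin{definition}[Price of Anarchy]
A profile $\sigma$ is an \emph{equilibrium} if, for every $j$, the limit $U_j=\lim_TU_j^T(\sigma)$ exists and $\limsup_TU_j^T(\sigma_j',\sigma_{-j})\le U_j$ for every strategy $\sigma'_j$. Its \emph{welfare} is $W=\sum_jU_j$. The \emph{price of anarchy} is the supremum of $\OPT/W$ over all systems with $M$ users and $\OPT>0$, and over all their equilibria. It is denoted $\PoA_{\rm priv}(M)$, $\PoA_{\rm loc}(M)$ or $\PoA_{\rm pub}(M)$, according to the feedback.
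\end{definition}

A strategy \emph{secures} $v$ if it gives $U_j^T\ge v-o(1)$, uniformly over the strategies of the other users. If every user can secure $v$, then every equilibrium has $W\ge Mv$.

\begin{definition}[Myopic Profile]
Under public feedback, a profile is \emph{myopic} if in every slot the users play a symmetric mixed Nash equilibrium of the one-slot game in which channel $i$ is worth $r_i\omega_i(t)$.
\end{definition}

Such profiles exist, since every finite symmetric game has a symmetric equilibrium~\cite{Nash}. For a single user the definition gives the usual myopic policy.

\section{Analysis of the Price of Anarchy}
\label{sec:an}

We first estimate what can be earned without competition, and then treat the three feedback structures in turn.

\subsection{Throughput without Competition}

The next two lemmas show that, up to a constant factor, channel $i$ pays $\nu_i$ per sensed slot until its supply $w_i$ is used up.

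\begin{lemma}
\label{le:conv}
If a controller senses channel $i$ in an expected fraction $y_i$ of the first $T$ slots, its expected average reward from that channel is at most $\min\{w_i,\nu_iy_i\}$. Hence, for every $\lambda\ge0$,
\[
\OPT\le M\lambda+w(\{i:\nu_i>\lambda\}).
\]
\end{lemma}
\begin{proof}
The expected reward is $r$ times the expected number of sensed good slots. This gives the bounds $w$ and $ry$. It remains to prove the bound $wgy$ for $b>0$.

Call the channel \emph{new} if it is good and no ACK has yet been observed in its current run. Let $f_1$ and $f_0$ be the conditional probabilities that it is new and that it is bad. We claim that $bf_1\le af_0$ at all times. Initially there is equality. A NACK multiplies $f_1$ by $\epsilon$ relative to $f_0$, and an ACK makes both zero. A transition gives $f_1'=(1-b)f_1+af_0$ and $f_0'\ge bf_1+(1-a)f_0$, so
\[
bf_1'-af_0'\le\delta(bf_1-af_0)\le0 .
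\]
This proves the claim. Since $f_0+f_1\le1$, it follows that $f_1\le\pi$.

Every sensed good slot is either new, or comes later in the same run than a sensed new slot that gave an ACK. The rest of a run has mean length at most $1/b$. So the expected number of sensed good slots is at most $\pi(1+\gamma/b)\,yT$, as required. The bound on $\OPT$ follows from $\sum_iy_i\le M$.
\end{proof}

\begin{lemma}
\label{le:ach}
Let $\theta>0$, and let $B$ be a set of channels with $w(B)\ge\theta$ and $\nu_i\ge\theta$ for all $i\in B$. Then a lone user confined to $B$ can earn at least $\theta/24-o(1)$ per slot.
\end{lemma}
\begin{proof}
If some $w_i\ge\theta$, the user stays on that channel. Otherwise all $b_i>0$, and we discard channels until $\theta\le w(B)\le2\theta$. Since $\pi_i\le w_i/\theta$ and $1/g_i\le w_i/\theta$, both $\sum_B\pi_i$ and $\sum_B1/g_i$ are at most $2$.

In each slot an independent request is drawn. It names channel $i$ with probability $q_i=1/(3g_i)$, and is empty with the remaining probability. A free user senses the requested channel. After an ACK it stays there for $\ell_i=\lfloor1/(2b_i)\rfloor$ further slots, and then becomes free again.

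The user is free in slot $t$ unless some channel $k$ was requested in one of the preceding $\ell_k$ slots and had $Y_k=1$ in that slot. As $q_k\gamma_k\ell_k\le1/6$, the probability of this event given $S_i(t)=1$ is at most $(1+\sum_{k\ne i}\pi_k)/6\le1/2$.

A good channel stays good for $\ell_i$ more slots with probability at least $1/2$. A request served in a good slot therefore earns at least $r_i(1+\gamma_i\ell_i/2)\ge r_ig_i/4$ in expectation. The reward per slot is at least $\sum_Bq_i\pi_ir_ig_i/8-o(1)=w(B)/24-o(1)$.
\end{proof}

The next lemma shows that a fixed partition of the channels loses at most half of the optimum. Its proof adapts the balanced-price and potential argument of Guha \emph{et al.}~\cite{GMS} to imperfect detection and to users who do not communicate.

\begin{lemma}
\label{le:part}
There are disjoint channel sets $B_1,\dots,B_M$, numbers $v_j$ with $\sum_jv_j\ge\OPT/2$, and strategies $\sigma_j^*$ using only private feedback, such that a lone user following $\sigma^*_j$ stays within $B_j$ and earns at least $v_j-o(1)$ per slot.
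\end{lemma}
\begin{proof}
We may assume $\OPT>0$. Put $\lambda=\OPT/(2M)$, and consider channel $i$ alone with a charge $\lambda$ per sensed slot. By Lemma~\ref{le:belief} and value iteration, its discounted value functions $V_\beta$ are nondecreasing and $r_i/(1-\delta_i)$-Lipschitz. By the Arzel\`a--Ascoli theorem, $V_\beta-V_\beta(0)$ and $(1-\beta)V_\beta(0)$ converge along some sequence $\beta\to1$. The limits are a bounded nondecreasing function $h_i$ and a number $\rho_i$ satisfying
\begin{equation}
\rho_i+h_i(\omega)=\max\{r_i\omega-\lambda+P_ih_i(\omega),\ h_i(\tau_i(\omega))\}.
\label{eq:acoe}
\end{equation}
Taking $\omega=\pi_i$ shows that $\rho_i\ge0$. For any controller, the expected reward of a slot plus the expected increase of $\sum_ih_i(\omega_i)$ is at most $M\lambda+\sum_i\rho_i$. Hence $\sum_i\rho_i\ge\OPT-M\lambda=M\lambda$.

Discard the channels with $\rho_i=0$. Call a channel \emph{ready} if the first term attains the maximum in~\eqref{eq:acoe}. A channel that is not ready has $h_i(\tau_i(\omega_i))>h_i(\omega_i)$, and therefore $\omega_i<\pi_i$.

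On a set $B$, let the user keep its channel while that channel is ready. Otherwise it moves to any ready channel of $B$, and it idles if there is none. Every unsensed channel then has $\omega_i\le\pi_i$, so its $h_i(\omega_i)$ does not decrease. The expected reward plus the expected increase of $\sum_Bh_i(\omega_i)$ is thus at least $\lambda+\rho_i$ when $i$ is sensed, and equals $\sum_B\rho_i$ when the user idles. So the user earns at least
\begin{equation}
\min\Big\{\lambda+\min_{i\in B}\rho_i,\ \sum_{i\in B}\rho_i\Big\}-o(1).
\label{eq:bundle}
\end{equation}

Now fill $B_1,\dots,B_M$ in turn, taking channels in decreasing order of $\rho_i$ and closing a set as soon as its sum $v_j=\sum_{B_j}\rho_i$ reaches $\lambda$. For each nonempty set the minimum in~\eqref{eq:bundle} is $v_j$. Either all $M$ sets are closed or all channels are used. In both cases $\sum_jv_j\ge M\lambda$.
\end{proof}

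Our lower bounds use \emph{bursty channels}. For a large integer $L$, these have
\[
r=1,\qquad \epsilon=0,\qquad b=\frac1L,\qquad a=\frac1{4L^2},\qquad\text{so that}\quad \pi=\frac1{4L+1}.
\]
The \emph{round-robin rule}~\cite{Zhao} stays on a channel after an ACK and moves to the next channel, in cyclic order, after a NACK.

\begin{lemma}
\label{le:rr}
For large $L$, the round-robin rule on $L$ bursty channels earns at least $1/8$ per slot in the long run. This remains true if it pauses for $O(\log L)$ slots in every period of $\lceil\sqrt L\rceil$ slots.
\end{lemma}
\begin{proof}
When a visit to a channel begins, its last observation, if any, is at least $L$ slots old. It is therefore good with conditional probability at least $\pi(1-e^{-1})$. If it is good, the visit yields at least $(1-o(1))L$ ACKs in expectation, as $L\to\infty$. So for large $L$ each visit has one NACK and at least $0.15$ ACKs in conditional expectation. Finally, $0.15/1.15>1/8$.
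\end{proof}

\subsection{Private Feedback}

Under private feedback a deviation does not change what the others observe. Vetta's argument~\cite{Vetta} can then be combined with Lemma~\ref{le:part}.

\begin{theorem}
\label{th:priv}
$2-1/M\le\PoA_{\rm priv}(M)\le4$.
\end{theorem}
\begin{proof}
Let user $j$ deviate from an equilibrium to $\sigma_j^*$. On every sample path the other users act as before. Whenever $j$ senses a channel, either it is alone there, or the whole reward of that channel is collected in that slot of the equilibrium play. So $j$ earns at least $v_j-o(1)$ minus the equilibrium reward collected on $B_j$. The sets $B_j$ are disjoint, and summing over $j$ gives $W\ge\OPT/2-W$.

For the lower bound take the standard example of always-good channels, one of rate $M$ and $M-1$ of rate $1$. It is an equilibrium for all users to stay on the first channel. Then $W=M$ and $\OPT=2M-1$.
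\end{proof}

\subsection{Local Feedback}

Under local feedback the other users can track down a deviator and crowd its channel. The next two lemmas determine how effective this can be.

\begin{lemma}
\label{le:sec}
There is an absolute constant $c>0$ such that, in every system with local feedback, each user can secure $c\,\OPT/M^{3/2}$. This holds even if the other users pool their observations and their randomness.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sec}.
\end{proof}

For the converse, let $K=\lfloor\sqrt M\rfloor$, $m=\lfloor(M-1)/2\rfloor$ and $L=mKd$, where $d$ is a large integer. The system $\mathcal S(M,d)$ has $KL$ bursty channels and one \emph{control channel}. The latter is always good, is sensed without error and has rate $0$.

The users divide time into \emph{frames} of $F=\lceil\sqrt L\rceil$ slots. Each frame begins with a \emph{meeting}, and its other slots are \emph{work slots}. In a meeting the users speak in turn. The speaker sends bits by sensing the control channel or idling, while all the others sense that channel. This use of collisions is borrowed from~\cite{BP19}. Since identities are observed, a deviator can alter only its own message. A message holds one user name or up to $K^2$ channel names, so for fixed $M$ a meeting takes $O(\log L)$ slots.

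\begin{lemma}
\label{le:pun}
There is an absolute constant $C_0$ with the following property. Let $M\ge3$, and let $d$ be large enough in terms of $M$. In $\mathcal S(M,d)$ with local feedback, starting from any frame, the users other than $j$ can hold the expected reward of $j$ over the next $T$ slots to at most $C_0T/M+O(1)$, for all $T$. The $O(1)$ term depends only on $M$ and $d$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pun}.
\end{proof}

\begin{theorem}
\label{th:loc}
There are absolute constants $c_1,c_2>0$ such that, for all $M\ge2$,
\[
c_1\sqrt M\le\PoA_{\rm loc}(M)\le c_2\sqrt M .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{le:sec}, every equilibrium has $W\ge c\,\OPT/\sqrt M$. This is the upper bound.

For the lower bound we use trigger strategies, as in the folk theorem of repeated games. Let $Q=\lceil16C_0\rceil$. We may assume $K\ge Q$ and $M\ge3Q$, since the example in Theorem~\ref{th:priv} covers bounded $M$. In $\mathcal S(M,d)$, Lemma~\ref{le:rr} gives $\OPT\ge K/8$.

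Divide the users into $Q$ \emph{herds}, each with between $3$ and $2M/Q$ members. Give each herd its own $L$ bursty channels. In work slots, all members of a herd follow the round-robin rule together. If a member is absent when its herd gets an ACK, the other members name it at the next meeting. Once a user is named by two others, all other users punish it forever as in Lemma~\ref{le:pun}.

Without deviations $W\le Q$. The states of a herd's channels, its position and the time within the frame form a finite irreducible Markov chain. So the average reward of user $j$ converges almost surely to a constant $U_j$, and Lemma~\ref{le:rr} gives $U_j\ge Q/(16M)\ge C_0/M$.

Suppose that $j$ deviates. It cannot cause another user to be punished, and its herd moves as before until the punishment starts. Each absence from a work slot is noticed with conditional probability at least $a$. The expected number of absences before the punishment is therefore at most $1/a+F$.

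Let $T'\le T$ be the number of the first $T$ slots that precede the punishment. By the almost sure convergence above, the expected reward of $j$ in these slots is at most $U_j\mathbb E[T']+o(T)$. By Lemma~\ref{le:pun}, its expected reward in the other slots is at most $U_j\mathbb E[T-T']+O(1)$. Hence the profile is an equilibrium, and $\OPT/W\ge K/(8Q)$.
\end{proof}

\subsection{Public Feedback and the Myopic Profile}

Under public feedback no threats are needed. Myopic users join every discovery at once, and this can remove the incentive to search.

\begin{theorem}
\label{th:pub}
$M/8\le\PoA_{\rm pub}(M)\le2M$. Moreover, there is a system in which every myopic profile is an equilibrium and has $W\le8\,\OPT/M$.
\end{theorem}
\begin{proof}
One of the strategies of Lemma~\ref{le:part} earns at least $\OPT/(2M)-o(1)$ for a lone user. Any user can follow it, and keeps at least a fraction $1/M$ of this reward whatever the others do. So $W\ge\OPT/(2M)$.

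For the lower bound take one always-good channel of rate $1$ and $ML$ bursty channels, with $L\ge M$ large. By Lemma~\ref{le:rr}, $\OPT\ge M/8$. Call a bursty channel \emph{hot} if its last observation was an ACK, and \emph{cold} otherwise. Hot channels have $\omega_i\ge\pi$, and cold ones have $\omega_i\le\pi\le1/(4M)$. Put
\[
X=\sum_{i\text{ hot}}(\omega_i-\pi),\qquad \Phi=\sum_{i\text{ hot}}\omega_i .
\]

Let $v$ be the common payoff in the symmetric equilibrium of a slot. The always-good channel shows that $v\ge1/M$. Any bursty channel used in that equilibrium thus has $\omega_i\ge1/M$, so it is hot and $\omega_i\le2(\omega_i-\pi)$. Hence $Mv\le1+2X$, and no action pays more than $(1+2X)/M$. Without deviations no channel ever becomes hot. Then $W=1$, and each user earns $1/M$.

Suppose a deviator senses cold channels in an expected fraction $\xi$ of the first $T$ slots. Each such slot adds at most $\pi$ to $\Phi$ in expectation. The term of a hot channel in $\Phi$ falls in expectation by $b\omega_i$ if the channel is sensed, and by $(a+b)(\omega_i-\pi)$ if it is not. Both amounts are at least $b(\omega_i-\pi)$. Since $\Phi$ starts at $0$ and is nonnegative, the time average of $\mathbb E[X]$ is at most $\pi\xi/b\le\xi/4$. The deviator therefore earns at most
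\[
\frac{1-\xi}{M}+\frac{\xi}{2M}+\frac{\xi}{4M}\le\frac1M .\qedhere
\]
\end{proof}

\begin{remark}
The error terms in the three upper bounds are uniform over strategies. These bounds therefore also hold, up to an additive $o(1)$ in the welfare, for the Nash equilibria of the $T$-slot game, which always exist.
\end{remark}

\subsection{Discussion}

The square root comes from a trade-off. Scale the rates so that $\OPT/M$ is of order $1$, and consider channels with $w_ig_i\approx z\ge1$. When $z$ is large, good channels are easy to find. A user then earns about $z/M$ even while being followed. When $z$ is small, the rivals are slow to find new runs, and a user earns about $1/z$ on runs that they have not yet seen. The better of these two options is worst at $z=\sqrt M$, which is the regime of $\mathcal S(M,d)$.

Large losses require long channel memory. Let $\delta_{\max}=\max_i\delta_i$.

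\begin{corollary}
Under each of the three feedback structures, every equilibrium satisfies $\OPT\le6W/(1-\delta_{\max})^2$.
\end{corollary}
\begin{proof}
Let $B$ consist of the $M$ channels of largest weight, or of all channels if there are fewer. If $\pi_i\ge1/2$, then $\nu_i\le2w_i$. Otherwise $b_i\ge(1-\delta_i)/2$. In both cases $\nu_i\le3w_i/(1-\delta_{\max})$, so Lemma~\ref{le:conv} gives $\OPT\le3w(B)/(1-\delta_{\max})$.

Let $n_i$ be the random number of rivals on channel $i$. By Jensen's inequality, some $i\in B$ has $w_i\mathbb E[1/(1+n_i)]\ge w(B)/(2M)$. By the minimax theorem, one mixed choice achieves this against all placements of the rivals. Every belief is at least $a_i=(1-\delta_i)\pi_i$. Repeating this choice independently thus secures $(1-\delta_{\max})w(B)/(2M)$.
\end{proof}

In particular, the condition $\delta_{\max}\le1/2$ singled out in~\cite{Wang} keeps the price of anarchy bounded for all $M$, all detection errors and all three feedback structures.

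The upper bounds hold for all false alarm probabilities, and the lower bounds hold already with perfect sensing. We have assumed nonnegative correlation, equal sharing, and a detection outcome common to the users of a channel. The inefficient profile in Theorem~\ref{th:loc} is a Nash equilibrium; we do not claim that its threats are credible.

\section{Conclusion}
\label{sec:con}

We have determined the order of the price of anarchy of the multi-player RMAB problem with non-identical channels and imperfect detection. It is $\Theta(1)$, $\Theta(\sqrt M)$ or $\Theta(M)$ under private, local or public feedback. In the worst case, selfish users thus do worse the more they learn about one another. The exact constant under private feedback remains open. So does the order when users observe only the size of their own share, where the bound $O(\sqrt M)$ still applies.

\appendices

\section{Proof of Lemma~\ref{le:sec}}
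\label{app:sec}

We may assume $\OPT>0$ and scale the rates so that $\OPT=2M$. The user must then secure an absolute constant times $M^{-1/2}$. We call the other users its \emph{rivals}.

By Lemma~\ref{le:conv} with $\lambda=1$, the channels with $\nu_i>1$ have total weight at least $M$. Put $\alpha=1/100$, and divide these channels into three classes:
\begin{align*}
\mathcal N_1&=\{w_ig_i\ge\sqrt M\},\\
\mathcal N_2&=\{w_ig_i<\sqrt M,\ w_i\ge\alpha/2\},\\
\mathcal N_3&=\{w_ig_i<\sqrt M,\ w_i<\alpha/2\}.
\end{align*}
One class has weight at least $M/3$. We give a strategy for each case.

The first two cases use the following estimate. Suppose the user picks one of $J$ options uniformly, using fresh randomness. The options are distinct channels or idling. Suppose option $k$ has $n_k$ rivals on it and conditional mean reward $v_k$, with $n_k=v_k=0$ for idling. By the Cauchy--Schwarz inequality, the user's conditional mean reward is
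\begin{equation}
\frac1J\sum_k\frac{v_k}{1+n_k}\ge\frac{\big(\sum_k\sqrt{v_k}\big)^2}{J(J+M)} .
\label{eq:cs}
\end{equation}

\textbf{Case 1: $w(\mathcal N_1)\ge M/3$.} The user follows several channels at once. Split $\mathcal N_1$ into parts indexed by $J=1,2,4,\dots$. Part $1$ has $r_i\ge\sqrt M$, and part $J\ge2$ has $\sqrt M/J\le r_i<2\sqrt M/J$. Since $r_i>1$, only indices $J<2\sqrt M$ occur. So some part has weight at least $\sqrt M/6$.

If this is part $1$, apply Lemma~\ref{le:ach} with $\theta=\sqrt M/6$. The user keeps at least a fraction $1/M$ of the reward, and so secures $1/(144\sqrt M)$.

Otherwise put $R=\sqrt M/J$. The part has weight at least $JR/6$, and each of its channels has weight below $2R$. Form groups greedily, closing each one when its weight reaches $R/6$. Every group has weight below $13R/6$, and the remainder has weight below $R/6$. There are thus at least $J/13$ groups, of which we keep at most $J$.

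For each group, the user simulates the strategy of Lemma~\ref{le:ach} with $\theta=R/6$ and with $\gamma_i$ replaced by $\gamma_i/J$. This is allowed because the modified index is at least $\min\{r_i,w_ig_i/J\}\ge R$. In each slot, every simulation proposes a channel or idling. The user pads the proposals with idling to get $J$ options, and carries out one of them chosen uniformly. The chosen simulation receives the true outcome, and all others receive a NACK.

Each simulation then sees exactly a detector with parameter $\gamma_i/J$. As $r_i<2R$, it proposes a good channel in an expected fraction at least $1/288-o(1)$ of the slots. Let $Z(t)$ be the number of good proposals. The time average of $\mathbb E[Z(t)]$ is at least $J/3744-o(1)$. Apply~\eqref{eq:cs} conditionally on the states, the proposals and the rivals' actions, and then Jensen's inequality. The user secures
\[
\frac{R\,(J/3744)^2}{J(J+M)}\ge\frac1{3\cdot3744^2\sqrt M}.
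\]

\textbf{Case 2: $w(\mathcal N_2)\ge M/3$.} The user samples blindly. Take a minimal subset of $\mathcal N_2$ with weight at least $M/3$. It has $J\le1+2M/(3\alpha)\le68M$ channels, and the user picks one uniformly in every slot. Condition on all users' past observations and on the rivals' current actions. By Lemma~\ref{le:belief}, channel $i$ has mean reward at least $w_i/g_i\ge w_i^2/\sqrt M$. By~\eqref{eq:cs}, the user secures
\[
\frac{(M/3)^2}{\sqrt M\,J(J+M)}\ge\frac1{9\cdot68\cdot69\sqrt M}.
\]

\textbf{Case 3: $w(\mathcal N_3)\ge M/3$.} The user exploits runs that nobody else has seen. Choose $B\subseteq\mathcal N_3$ with $M/3\le w(B)\le M$, and for $i\in B$ put
\[
q_i=\frac{\alpha w_i}{M},\qquad \ell_i=\Big\lfloor\frac{\alpha}{\gamma_iw_i}\Big\rfloor .
\]
Since $\nu_i>1$, we have $\pi_i<w_i<\alpha/2$, and so $a_i\le b_i$. We also have $\gamma_i/b_i=g_i-1\ge1/(2w_i)$. It follows that
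\begin{equation}
\sum_{i\in B}q_i\le\alpha,\qquad 1\le\frac{\alpha}{2w_i}\le\gamma_i\ell_i\le\frac{\alpha}{w_i},\qquad a_i\ell_i\le b_i\ell_i\le2\alpha .
\label{eq:par}
\end{equation}

\emph{The strategy.} In each slot, independently of everything else, the user \emph{probes} channel $i$ with probability $q_i$, that is, senses it. With the remaining probability it makes no probe. A probe of $i$ that gets an ACK opens a \emph{claim} on $i$, which stays open during the next $\ell_i$ slots. In a slot without a probe, the user senses the channel of the most recent open claim, and idles if no claim is open.

Because the most recent claim has priority, a claim opened when no other is open uses only slots that would have been idle. The rivals cannot infer its existence from the user's absence elsewhere. In any given slot, the probability that some claim is open is at most
\begin{equation}
\sum_{k\in B}q_k\pi_k\gamma_k\ell_k\le\alpha\sum_{k\in B}q_k\le\alpha .
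\label{eq:load}
\end{equation}

\emph{Comparison of two plays.} Fix $T$ and the rivals' strategies. The play is a deterministic function of the states, the detection variables, the probes and the rivals' random seeds. These four families are independent. Let $x_i(v)$ be the probability that at least one of the $M$ users senses $i$ in slot $v$, and let $\bar x_i$ be its average over $v\le T$. Then $\sum_i\bar x_i\le M$.

Fix $i\in B$ and slots $s,t,u$ with $s\le t<s+\ell_i$ and $t<u\le t+\ell_i$. Define three events:
\begin{itemize}
\item $\mathcal E_0$: channel $i$ is bad throughout $[s-1,u]$, and there is no probe in slot $t$.
\item $\mathcal E_1$: channel $i$ is bad in slot $s-1$ and good throughout $[s,u]$, it is probed in slot $t$, and $D_i(t)=1$.
\item $\mathcal H$: a claim is open in slot $t$ or $u$; or there is a probe in slot $u$; or somebody senses $i$ in slot $t$ or $u$; or somebody senses $i$ in a slot $v\in[s,u]$ with $D_i(v)=1$.
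\end{itemize}
The interval $[s,u]$ has at most $2\ell_i$ slots, and $(1-\pi_i)a_i=\pi_ib_i$. So~\eqref{eq:par} and~\eqref{eq:load} give
\begin{align}
\Pr(\mathcal E_0)&\ge1-\pi_i-2a_i\ell_i-\alpha\ge\tfrac12,\label{eq:e0}\\
\Pr(\mathcal E_1)&=\pi_ib_i(1-b_i)^{u-s}q_i\gamma_i\ge\tfrac12\pi_ib_iq_i\gamma_i,\label{eq:e1}\\
\Pr(\mathcal H)&\le3\alpha+x_i(t)+x_i(u)+\gamma_i\sum_{v=s}^ux_i(v).\label{eq:h}
\end{align}

Take a sample in $\mathcal E_0$ and modify it as follows: set $S_i=1$ on $[s,u]$, insert a probe of $i$ in slot $t$, and set $D_i(t)=1$. By independence and the Markov property, this carries the law of the variables up to slot $u$ given $\mathcal E_0$ to their law given $\mathcal E_1$.

Suppose the original sample is not in $\mathcal H$. We claim that the two plays agree up to slot $u$, except that in those slots of $[t,u]$ in which the user was idle it now senses $i$. This follows by induction on the slot from three facts.
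\begin{enumerate}
\item Whoever senses $i$ during $[s,u]$ in the original play does so when $D_i=0$, and not in slot $t$. That user sees only a NACK in both plays. In particular, the inserted probe opens the only additional claim.
\item The user was idle in slot $t$, with no open claim. The additional claim is therefore older than every other claim open during $(t,u]$, and it displaces nothing.
\item All other channels consequently have the same users and the same outcomes in both plays. With 1), this shows that the rivals receive the same feedback.
\end{enumerate}
In slot $u$ of the original play the user is idle and nobody senses $i$. In the modified play the user is therefore alone on the good channel $i$ in slot $u$.

\emph{Counting the reward.} Let $\mathcal G_{s,t,u}$ be the event that $\mathcal E_1$ holds, the probe in slot $t$ is the only acknowledged probe of $i$ in $[s,u-1]$, and the user is alone on $i$ in slot $u$. We have shown that
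\[
\Pr(\mathcal G_{s,t,u})\ge\Pr(\mathcal E_1)\Pr(\mathcal H^c\mid\mathcal E_0).
\]
For fixed $i$ and $u$ these events are disjoint. They are independent of $D_i(u)$, so on each of them the mean reward in slot $u$ is $r_i$.

There are $\ell_i^2$ pairs $(t,u)$ for each $s\in[1,T-2\ell_i]$. Let $\psi_i\ge0$ be the sum of $\Pr(\mathcal H^c\mid\mathcal E_0)$ over all these triples, divided by $T\ell_i^2$. By~\eqref{eq:par}, \eqref{eq:e0} and~\eqref{eq:h},
\[
\psi_i\ge1-6\alpha-2(2+2\gamma_i\ell_i)\bar x_i-o(1)\ge1-6\alpha-8\alpha\frac{\bar x_i}{w_i}-o(1).
\]
By~\eqref{eq:par} and~\eqref{eq:e1}, the average reward from channel $i$ is at least
\[
\frac12w_iq_i\frac{b_i}{\gamma_i}(\gamma_i\ell_i)^2\psi_i\ge\frac{\alpha^3}{8Mg_i}\psi_i\ge\frac{\alpha^3}{8M^{3/2}}\,w_i\psi_i .
\]
Finally,
\[
\sum_{i\in B}w_i\psi_i\ge(1-6\alpha)\frac M3-8\alpha M-o(1)\ge\frac M5-o(1).
\]
The user thus secures $\alpha^3/(40\sqrt M)$. This completes the third case and the proof.

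\section{Proof of Lemma~\ref{le:pun}}
\label{app:pun}

In this appendix $o(1)$ refers to $d\to\infty$ with $M$ fixed, and the constants in $O(\cdot)$ are absolute. All rates are expected amounts per slot. From any initial states, the channels couple with stationary ones in bounded expected time. We therefore ignore the initial states and the runs alive at the start, whose total effect is bounded in terms of $M$ and $d$.

\textbf{The punishment.} Among the users other than $j$, appoint $m$ \emph{watchers} and $m$ \emph{followers}. Any remaining user idles in work slots. Divide the $KL=mK^2d$ bursty channels into \emph{cells} of $d$ channels, and give each watcher $K^2$ cells.

A watcher keeps a pointer in each of its cells. In every work slot it picks one of its cells uniformly at random and senses the channel under the pointer. After a NACK it advances that pointer cyclically. If it gets an ACK together with $j$, we say that $j$ is \emph{caught}.

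At each meeting, a watcher announces for each of its cells the first channel, if any, on which it caught $j$ in the previous frame. An announced channel is \emph{listed} for the $F$ frames starting with that meeting. In work slots the followers spread as evenly as possible over the listed channels, by a fixed rule, and idle if there are none. If $H$ channels are listed, the reward of $j$ on any of them is at most
\begin{equation}
\frac1{1+\lfloor m/H\rfloor}\le\frac Hm .
\label{eq:mob}
\end{equation}

\textbf{Exceptional runs.} Runs start at total rate at most $KL\cdot a\le K/L$. The length $\Lambda$ of a run is geometric with mean $L$. Put $A=2K^2d=2KL/m$.

Call a run \emph{crowded} if another run of the same cell overlaps it or comes within $L$ slots of it. Given $\Lambda$, this has probability at most $d(3L+\Lambda)/L^2$. Call a run \emph{slow} if its cell is picked fewer than $d$ times in the $A$ slots beginning with its start. The expected number of picks is $(2-o(1))d$, so this has probability $o(1)$, independently of the channel states. A run is \emph{exceptional} if it is crowded or slow, and \emph{ordinary} otherwise.

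Count each exceptional run with multiplicity $\Lambda+2L$. The resulting rate is at most
\begin{equation}
\frac KL\,\mathbb E\Big[(\Lambda+2L)\Big(\frac{d(3L+\Lambda)}{L^2}+o(1)\Big)\Big]=O\Big(\frac{Kd}L\Big)+o(1)=O\Big(\frac1M\Big)+o(1).
\label{eq:exc}
\end{equation}
During an ordinary run all other channels of the cell are bad. After the first $A$ slots of the run, the pointer is therefore on its channel, and stays there until the run ends.

\textbf{What the deviator can know.} Give $j$ the following extra information, which can only help it. At the start it learns the whole past. After each slot it learns which cells the watchers picked. Whenever it gets an ACK in a cell, it learns all states of that cell up to and including the current slot.

This information, together with its own outcomes, determines everything else that $j$ observes. Indeed, a pointer is a function of the picks and of the history of its cell. The announcements and the followers' positions are functions of the catches, which $j$ sees. Given the information of $j$, each channel therefore evolves as an unconditioned Markov chain after the last slot for which $j$ knows its state.

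Say that $j$ makes a \emph{discovery} if it senses a channel during a run that began after that last known slot. In any slot, a discovery has conditional probability at most
\[
\sum_{k\ge0}a(1-b)^k\le\frac1L .
\]
A discovery within the first $A$ slots of a run has conditional probability at most $Aa\le A/L^2$.

The first time $j$ senses an ordinary run is always a discovery. Otherwise $j$ would have learned of that run through an ACK on another channel of the cell while the run was alive, and the run would be crowded.

\textbf{The deviator's reward.} The reward is at most $1$ per slot. Every slot with a positive reward is of one of the following five kinds.
\begin{enumerate}
\item \emph{Meeting slots.} Their rate is $o(1)$.

\item \emph{Slots of exceptional runs.} By~\eqref{eq:exc}, their rate is $O(1/M)+o(1)$.

\item \emph{Slots among the first $A$ of an ordinary run.} They require a discovery within those $A$ slots. Their rate is at most $A^2/L^2=4K^2/m^2=O(1/M)$.

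\item \emph{Later work slots of an ordinary run whose channel is not listed.} In such a slot $j$ senses a good, unlisted channel under the pointer, and no other run of the cell met the preceding $F$ slots. This condition is independent of the watcher's current pick. Whenever it holds, $j$ is caught with probability $1/K^2$, and a catch causes the channel to be listed for the next $F$ frames. As $F^2\ge L$, a run of length $\Lambda$ contains such catches in at most $2+\Lambda/L$ frames. These catches thus have rate at most $3FK/L$. The slots in question have rate at most $3FK^3/L=o(1)$.

\item \emph{Work slots on a listed channel.} A run can keep its channel listed only from the time $j$ first senses it until $F(F+1)\le2L$ slots after it ends. From a discovery on, a run lasts $L$ slots in expectation, and discoveries have rate at most $1/L$. With~\eqref{eq:exc}, the time average of $\mathbb E[H]$ is thus at most $3+O(1/M)+o(1)$. By~\eqref{eq:mob}, these slots contribute $O(1/M)+o(1)$.
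\end{enumerate}
The total is $O(1/M)+o(1)$. For large $d$ it is at most $C_0/M$ with an absolute constant $C_0$, which proves the lemma.

\begin{thebibliography}{16}

\bibitem{Whittle}
P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.

\bibitem{Zhao}
Q.~Zhao, B.~Krishnamachari, and K.~Liu, ``On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance,'' \emph{IEEE Trans. Wireless Commun.}, vol.~7, pp.~5431--5440, 2008.

\bibitem{Ahmad}
S.~Ahmad, M.~Liu, T.~Javidi, Q.~Zhao, and B.~Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~9, pp.~4040--4050, 2009.

\bibitem{LZK}
K.~Liu, Q.~Zhao, and B.~Krishnamachari, ``Dynamic multichannel access with imperfect channel state detection,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~5, 2010.

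\bibitem{GMS}
S.~Guha, K.~Munagala, and P.~Shi, ``Approximation algorithms for restless bandit problems,'' \emph{J. ACM}, vol.~58, no.~1, 2010.

\bibitem{Wang}
K.~Wang, L.~Chen, Q.~Liu, and K.~Al~Agha, ``On optimality of myopic policy for restless multi-armed bandit problem with non i.i.d. arms and imperfect detection,'' arXiv:1205.5375, 2012.

\bibitem{LWZ}
K.~Liu, R.~Weber, and C.~Zhang, ``Low-complexity algorithm for restless bandits with imperfect observations,'' arXiv:2108.03812, 2021.

\bibitem{Vetta}
A.~Vetta, ``Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions,'' in \emph{Proc. IEEE FOCS}, 2002.

\bibitem{Law}
L.~M. Law, J.~Huang, and M.~Liu, ``Price of anarchy for congestion games in cognitive radio networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~11, no.~10, 2012.

\bibitem{ABP}
S.~Arroues-Paykin, E.~Boursier, and V.~Perchet, ``Approximating optimal policies in heterogeneous asynchronous multi-player bandits,'' arXiv:2610.18514, 2026.

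\bibitem{BP19}
E.~Boursier and V.~Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{BP20}
E.~Boursier and V.~Perchet, ``Selfish robustness and equilibria in multi-player bandits,'' in \emph{Proc. COLT}, 2020.

\bibitem{BH}
P.~Bolton and C.~Harris, ``Strategic experimentation,'' \emph{Econometrica}, vol.~67, no.~2, pp.~349--374, 1999.

\bibitem{KRC}
G.~Keller, S.~Rady, and M.~Cripps, ``Strategic experimentation with exponential bandits,'' \emph{Econometrica}, vol.~73, no.~1, pp.~39--68, 2005.

\bibitem{LD}
H.~Li and L.~Duan, ``When congestion games meet mobile crowdsourcing: Selective information disclosure,'' in \emph{Proc. AAAI}, 2023.

\bibitem{Nash}
J.~Nash, ``Non-cooperative games,'' \emph{Ann. of Math.}, vol.~54, no.~2, pp.~286--295, 1951.

\end{thebibliography}

\end{document}
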